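\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathfrak{R}}

\title{Learning from Label Proportions:\\ Error Bounds by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning from Label Proportions (LLP) asks for an instance classifier when only the class counts of bags of instances are observed. Kobayashi, Mukuta, and Harada introduced a per-instance and a per-bag risk for multiclass LLP and established consistency and an estimation error bound for each. Their proof of the bound rests on McDiarmid's inequality, ghost-sample symmetrization, and Maurer's vector contraction inequality, which in turn uses the sharp Khintchine inequality. We give a short proof that invokes none of these results. It replaces one bag at a time by a vector of random signs, and a single induction yields the tail bound. The argument covers both risks and lowers the leading constant from $4\sqrt2$ to $2\sqrt e$. We also obtain classifier-consistency from the mean of the class counts, with no rank condition to verify.
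\end{abstract}

\section{Introduction}

Weakly supervised learning studies what can be learned when labels are observed only indirectly. In Learning from Label Proportions (LLP), instances are grouped into bags, and the learner is told how often each class occurs in each bag.

For multiclass LLP, Kobayashi, Mukuta, and Harada \cite{KMH} analyzed two methods. The per-instance method weights the supervised loss by the posterior of each hidden label, and the per-bag method predicts the label multiset of the bag. Their main guarantee, stated for both methods \cite[Theorems 3.1 and 4.3]{KMH}, is that with probability at least $1-\delta$ the estimation error is at most
\begin{equation}\label{eq:old}
4\sqrt2\,\rho\sum_{y=1}^C\Rad_n(\mathcal H_y)+2M\sqrt{\frac{\log(2/\delta)}{2n}},
\end{equation}
in the notation of Sec.~\ref{sec:form}. The proof passes through the sample three times: to concentrate the uniform deviation, to symmetrize it, and to remove the loss by contraction. The last step also needs the optimal constant in Khintchine's inequality.

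We show that one pass is enough. Our contributions are as follows.
\begin{itemize}
\item We prove \eqref{eq:old} for both methods from a one-bag inequality and one induction. The auxiliary facts are Hoeffding's lemma and a non-sharp Khintchine inequality, each of which we prove in a few lines. The assumptions are unchanged, while $4\sqrt2\approx5.66$ becomes $2\sqrt e\approx3.30$ and $\log(2/\delta)$ becomes $\log(1/\delta)$.
\item We prove the classifier-consistency theorem \cite[Theorem 4.2]{KMH} by comparing expected class counts. The original proof relies on an assertion that a matrix with $\binom{K+C-1}{K}$ rows has full column rank.
\end{itemize}

\section{Formulations and Related Studies}\label{sec:form}

This section fixes the setting, which is that of \cite{KMH}, and identifies the earlier ideas that we use.

\subsection{Standard Multiclass Classification}

Let $p(x,y)$ be a distribution on $\mathcal X\times\{1,\dots,C\}$, with class posterior $\eta_y(x)=P(y\mid x)$. For a loss $\ell\ge0$, the risk of $f\colon\mathcal X\to\mathbb R^C$ is $R(f)=\E\,\ell(f(x),y)$. Given a hypothesis class $\F$, put $\mathcal H_y=\{f_y:f\in\F\}$ and
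\[
\Rad_n(\mathcal H_y)=\E_x\E_\sigma\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if_y(x_i),
\]
where the $x_i$ are i.i.d.\ from $p(x)$ and the $\sigma_i$ are independent uniform signs. The version in \cite{BM}, which has an absolute value and a factor $2$, is larger, so our bounds hold for it too. We write $\|\cdot\|$ for the Euclidean norm. As usual, the suprema and minimizers that appear are assumed to be measurable.

\subsection{LLP}

A bag $X=(X^{(1)},\dots,X^{(K)})$ has hidden labels $Y=(Y^{(1)},\dots,Y^{(K)})$. Each pair $(X^{(k)},Y^{(k)})$ has law $p(x,y)$, and
\begin{equation}\label{eq:indep}
P(Y\mid X)=\prod_{k=1}^K\eta_{Y^{(k)}}(X^{(k)}).
\end{equation}
The inputs within a bag need not be independent. The learner observes $n$ i.i.d.\ copies $Z_1,\dots,Z_n$ of $Z=(X,S)$, where $S$ is the multiset of the labels in $Y$. For a multiset $T$ containing $y$, let $P(T\backslash y\mid X\backslash X^{(k)})$ be the conditional probability that the other $K-1$ labels form $T$ with one copy of $y$ removed. We set it to zero if $y\notin T$.

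A bag loss $g(f,Z)$ defines the risks
\[
R_g(f)=\E\,g(f,Z),\qquad \hat R_g(f)=\frac1n\sum_{i=1}^n g(f,Z_i),
\]
whose minimizers over $\F$ are denoted by $f_g^*$ and $\hat f_g$. For the losses $g_{rc}$ and $g_{cc}$ below, we shorten the subscripts to $rc$ and $cc$.

\subsection{Estimation Error Bounds}

The analysis in \cite{KMH} follows that of Feng et al.\ \cite{Feng} for partial labels. It combines McDiarmid's inequality \cite{McD}, symmetrization \cite{BM}, and Maurer's inequality \cite{Maurer}, whose constant $\sqrt2$ comes from Szarek's theorem \cite{Szarek}. This is the simplest earlier proof of \eqref{eq:old} that we know, and Maurer's inequality remains in use in recent work on hidden labels \cite{Chen}. Wei et al.\ \cite{Wei} extended the per-instance risk to general aggregate observations. Ma et al.\ \cite{Ma} gave a bound of a similar form for losses that match moments of the class counts. Matching the first moment is the familiar proportion-matching principle \cite{YuLLP}, which underlies our consistency proof.

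Our proof of the bound borrows the following ideas.
\begin{itemize}
\item Writing two suprema as one supremum over pairs is the device of Meir and Zhang \cite{MZ}, extended to vectors by Maurer \cite{Maurer}.
\item A potential in which the remaining observations are replaced by random signs appears in online learning as the random playout of Rakhlin, Shamir, and Sridharan \cite{RSS}.
\item Iterating Hoeffding's lemma \cite{Hoeffding} is the mechanism behind McDiarmid's inequality.
\item Testing against a complex Riesz product is a classical method for lacunary series \cite{SZ}, and centering the loss at $f_g^*$ is standard.
\end{itemize}
Our contribution is to combine these so that one induction does the work of the three separate arguments, with neither a ghost sample nor a sharp constant.

\section{Per-Instance Method}

In this section, we recall the per-instance risk and state its error bound.

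\subsection{Risk Estimation}

The per-instance loss of \cite{KMH} is
\begin{equation}\label{eq:rc}
g_{rc}(f,Z)=\frac1K\sum_{k=1}^K\sum_{y=1}^C w_{ky}(Z)\,\ell(f(X^{(k)}),y),\qquad
w_{ky}(Z)=\frac{\eta_y(X^{(k)})\,P(S\backslash y\mid X\backslash X^{(k)})}{P(S\mid X)}.
\end{equation}

\subsection{Risk-Consistency \& Estimation Error Bound}

By \eqref{eq:indep} and Bayes' rule, $w_{ky}(Z)=P(Y^{(k)}=y\mid Z)$. Hence $g_{rc}(f,Z)$ is the conditional expectation of $\frac1K\sum_k\ell(f(X^{(k)}),Y^{(k)})$ given $Z$. Taking expectations gives risk-consistency, $R_{rc}=R$.

The next theorem allows any probability vectors $(w_{ky}(Z))_y$ in \eqref{eq:rc}. As in \cite{KMH}, they are held fixed, meaning that the functions $w_{ky}$ depend neither on $f$ nor on the training sample.

\begin{theorem}\label{th:rc}
Suppose that $0\le\ell\le M$ and that each $\ell(\cdot,y)$ is $\rho$-Lipschitz for the Euclidean norm. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
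\[
R_{rc}(\hat f_{rc})-R_{rc}(f_{rc}^*)\le 2\sqrt e\,\rho\sum_{y=1}^C\Rad_n(\mathcal H_y)+2M\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{theorem}

Appendix~\ref{app:rc} contains the proof. It shows that replacing the centered loss of one bag by a random signed sum of outputs cannot decrease an expected supremum, whatever the other bags contribute. Making this replacement $n$ times inside an exponential moment produces both terms of the bound together.

\section{Per-Bag Method}

We now state the two guarantees for the per-bag risk.

\subsection{Risk Estimation}

Let $\pi$ map $\mathcal X$ to probability vectors on the $C$ classes. For each multiset $T$ of $K$ labels, define
\begin{equation}\label{eq:q}
q^{(k)}_T(\pi,X)=\sum_{y=1}^C\pi_y(X^{(k)})\,P(T\backslash y\mid X\backslash X^{(k)}).
\end{equation}
Thus $q^{(k)}(\pi,X)$ is the law of the label multiset when the $k$th label is drawn from $\pi(X^{(k)})$ and, independently, the others are drawn from their true posteriors. With $s$ denoting the softmax, the per-bag loss of \cite{KMH} is
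\[
g_{cc}(f,Z)=\frac1K\sum_{k=1}^K\mathcal L\bigl(q^{(k)}(\pi,X),S\bigr),\qquad \pi=s\circ f.
\]

\subsection{Classifier-Consistency \& Estimation Error Bound}

For a probability vector $b$ and an outcome $t$, the cross-entropy loss is $-\log b_t$, and the mean squared error loss is $\sum_j(b_j-\mathbf 1\{j=t\})^2$. With these losses, we regard $R$ and $R_{cc}$ as functions of the probability output $\pi$.

\begin{theorem}\label{th:cons}
Let $\ell$ and $\mathcal L$ each be the cross-entropy or the mean squared error loss. Let $\pi$ range over any class of measurable maps that contains $\eta$, or over the softmax outputs of all measurable $f$. Then $R$ and $R_{cc}$ have the same minimizers, namely the maps in the class that equal $\eta$ almost everywhere.
\end{theorem}

Appendix~\ref{app:cons} contains the proof. The condition on the class is implicit in \cite{KMH}, where the optimal classifier is identified with $\eta$. An example after the proof shows that it cannot simply be dropped.

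For the error bound, the distributions $P(\,\cdot\mid X\backslash X^{(k)})$ in \eqref{eq:q} are again held fixed, and they need not be the true ones.

\begin{theorem}\label{th:cc}
Suppose that $0\le\mathcal L\le M$ and that each $\mathcal L(\cdot,S)$ is $\rho$-Lipschitz for the $\ell_1$ norm. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R_{cc}(\hat f_{cc})-R_{cc}(f_{cc}^*)\le 2\sqrt e\,\rho\sum_{y=1}^C\Rad_n(\mathcal H_y)+2M\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{theorem}

Appendix~\ref{app:cc} contains the proof. The hypothesis covers every $\rho$-Lipschitz function of the single coordinate $q_S$, which is the case treated in \cite{KMH}.

\section{Conclusion}

We derived both estimation error bounds of \cite{KMH}, with smaller constants, from one inequality for a single bag and one induction. Risk-consistency followed from a conditional expectation, and classifier-consistency from the mean of the class counts. Like the original theorems, ours concern fixed weights, and they do not cover algorithms that re-estimate the weights during training.

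\begin{thebibliography}{99}
\bibitem{KMH} R. Kobayashi, Y. Mukuta, and T. Harada. Learning from label proportions with instance-wise consistency. arXiv:2203.12836, 2022.
\bibitem{BM} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3:463--482, 2002.
\bibitem{Feng} L. Feng, J. Lv, B. Han, M. Xu, G. Niu, X. Geng, B. An, and M. Sugiyama. Provably consistent partial-label learning. In \emph{NeurIPS}, 2020.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188, 1989.
\bibitem{Maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016. arXiv:1605.00251.
\bibitem{Szarek} S. J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 58:197--208, 1976.
\bibitem{Chen} A. Chen, C. Gentile, H. Kaplan, and T. Koren. Supervised learning with hidden correspondences. arXiv:2612.02241, 2026.
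\bibitem{Wei} Z. Wei, L. Feng, B. Han, T. Liu, G. Niu, X. Zhu, and H. T. Shen. A universal unbiased method for classification from aggregate observations. In \emph{ICML}, 2023.
\bibitem{Ma} T. Ma, W. Wang, Y. Zhang, D.-D. Wu, T. Ishida, G. Niu, and M. Sugiyama. Rethinking learning from label proportions via moment matching. arXiv:2610.21262, 2026.
\bibitem{YuLLP} F. X. Yu, K. Choromanski, S. Kumar, T. Jebara, and S.-F. Chang. On learning from label proportions. arXiv:1402.5902, 2014.
\bibitem{MZ} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 4:839--860, 2003.
\bibitem{RSS} A. Rakhlin, O. Shamir, and K. Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58:13--30, 1963.
\bibitem{SZ} R. Salem and A. Zygmund. On lacunary trigonometric series. \emph{Proc. Natl. Acad. Sci. USA}, 33:333--338, 1947.
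\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:rc}}\label{app:rc}

We prove the bound for every bag loss $g$ such that, for all $f,f'\in\F$,
\begin{equation}\label{eq:lip}
0\le g\le M,\qquad |g(f,Z)-g(f',Z)|\le\frac\rho K\sum_{k=1}^K\|f(X^{(k)})-f'(X^{(k)})\|.
\end{equation}
The loss $g_{rc}$ satisfies \eqref{eq:lip} because its weights are probability vectors. We may assume $M>0$.

Write $f^*=f_g^*$. Draw $J$ uniformly from $\{1,\dots,K\}$ and $\sigma$ uniformly from $\{-1,1\}^C$, independently of each other and of $Z$. Define the following functions of $f\in\F$:
\[
d(f)=g(f,Z)-g(f^*,Z),\qquad \bar d=\E d,\qquad u=\bar d-d,\qquad
v(f)=2\sqrt e\,\rho\,\bigl\langle\sigma,f(X^{(J)})-f^*(X^{(J)})\bigr\rangle.
\]
For $A\colon\F\to\mathbb R$, put $\Phi(A)=\sup_{f\in\F}A(f)$. Every function to which we apply $\Phi$ vanishes at $f^*$. Hence $\Phi\ge0$, and its expectations are well defined in $[0,\infty]$.

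\begin{lemma}\label{lem:one}
For every $A\colon\F\to\mathbb R$ with $A(f^*)=0$, we have $\E\,\Phi(A+u)\le\E\,\Phi(A+v)$.
\end{lemma}

\begin{proof}
For a unit vector $a\in\mathbb R^C$, the complex product $W=\prod_y(1+\mathrm i a_y\sigma_y)$ satisfies $|W|^2=\prod_y(1+a_y^2)\le e$ and $\E[\sigma_yW]=\mathrm i a_y$. Therefore
\[
1=\bigl|\E[\langle\sigma,a\rangle W]\bigr|\le\sqrt e\,\E|\langle\sigma,a\rangle|.
\]
By homogeneity and \eqref{eq:lip}, it follows that
\begin{equation}\label{eq:dom}
2|d(f)-d(f')|\le\E\bigl[\,|v(f)-v(f')|\bigm|Z\,\bigr].
\end{equation}
Next, $2(A+u)=(A+2\bar d)+(A-2d)$ and $\Phi(A+2\bar d)\le\E\,\Phi(A+2d)$. Thus
\begin{align*}
2\,\E\,\Phi(A+u)
&\le\E\bigl[\Phi(A+2d)+\Phi(A-2d)\bigr]\\
&=\E\sup_{f,f'}\bigl[A(f)+A(f')+2d(f)-2d(f')\bigr]\\
&\overset{\eqref{eq:dom}}{\le}\E\sup_{f,f'}\bigl[A(f)+A(f')+|v(f)-v(f')|\bigr]\\
&=\E\bigl[\Phi(A+v)+\Phi(A-v)\bigr]=2\,\E\,\Phi(A+v).
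\end{align*}
In the last line, the absolute value is removed by interchanging $f$ and $f'$ if necessary, and $-v$ has the same law as $v$.
\end{proof}

Let $(d_i,u_i,v_i)$ be the independent copies of $(d,u,v)$ built from $(Z_i,J_i,\sigma_i)$, and set
\[
V_m(A)=\E\,\Phi(A+v_1+\dots+v_m).
\]

\begin{lemma}\label{lem:ind}
For $0\le m\le n$, $\lambda>0$, and every $A\colon\F\to\mathbb R$ with $A(f^*)=0$,
\[
\E\,e^{\lambda\Phi(A+u_1+\dots+u_m)}\le e^{\lambda V_m(A)+m\lambda^2M^2/2}.
\]
\end{lemma}

\begin{proof}
For $m=0$, the two sides are equal. Let $m\ge1$, assume $V_m(A)<\infty$, and put $U=V_{m-1}(A+u_m)$, which is a function of $Z_m$. Conditioning on $Z_m$ and applying the induction hypothesis to $A+u_m$ bounds the left side by
\[
e^{(m-1)\lambda^2M^2/2}\,\E\,e^{\lambda U}.
\]
Lemma~\ref{lem:one}, applied to $A+v_1+\dots+v_{m-1}$ with these $m-1$ terms held fixed, gives $\E U\le V_m(A)$. Since $|d_m|\le M$, the variable $U$ lies within $M$ of the constant $V_{m-1}(A+\bar d)$, which is therefore finite. The second derivative of $\lambda\mapsto\log\E e^{\lambda U}$ is the variance of $U$ under an exponentially tilted law, so it is at most $M^2$. Taylor's formula now gives Hoeffding's estimate
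\[
\log\E\,e^{\lambda U}\le\lambda\,\E U+\lambda^2M^2/2\le\lambda V_m(A)+\lambda^2M^2/2.\qedhere
\]
\end{proof}

We finish by taking $m=n$ and $A=0$. The points $x_i=X_i^{(J_i)}$ are i.i.d.\ from $p(x)$, and the terms containing $f^*$ average to zero over the signs. Taking the supremum separately in each coordinate gives
\[
V_n(0)=2\sqrt e\,\rho\,\E_x\E_\sigma\sup_{f\in\F}\sum_{y=1}^C\sum_{i=1}^n\sigma_{iy}f_y(x_i)\le2\sqrt e\,\rho\,n\sum_{y=1}^C\Rad_n(\mathcal H_y).
\]
If the right side is infinite, there is nothing to prove. Because $\hat f_g$ minimizes the empirical risk, $\sum_id_i(\hat f_g)\le0$, and so
\[
n\bigl(R_g(\hat f_g)-R_g(f^*)\bigr)=n\bar d(\hat f_g)\le\Phi(u_1+\dots+u_n).
\]
By Lemma~\ref{lem:ind} and Markov's inequality with $\lambda=t/(nM^2)$, the last quantity exceeds $V_n(0)+t$ with probability at most $e^{-t^2/(2nM^2)}$. Choose $t=M\sqrt{2n\log(1/\delta)}$ and divide by $n$. \hfill$\Box$

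\subsection{Proof of Theorem~\ref{th:cons}}\label{app:cons}

If an outcome has law $a$, the expected loss of predicting $b$ exceeds that of predicting $a$ by $D(a,b)$. Here $D$ is the Kullback--Leibler divergence for cross-entropy and $\|a-b\|^2$ for mean squared error. In either case $D\ge0$, with equality only for $a=b$. Since $q^{(k)}(\eta,X)$ is the law of $S$ given $X$,
\[
R(\pi)-R(\eta)=\E\,D\bigl(\eta(x),\pi(x)\bigr),\qquad
R_{cc}(\pi)-R_{cc}(\eta)=\frac1K\sum_{k=1}^K\E\,D\bigl(q^{(k)}(\eta,X),q^{(k)}(\pi,X)\bigr),
\]
where $R(\eta)$ and $R_{cc}(\eta)$ are finite because there are finitely many outcomes. Under $q^{(k)}(\pi,X)$, the vector of class counts has mean
\[
\pi(X^{(k)})+\sum_{j\ne k}\eta(X^{(j)}).
\]
Equal laws have equal means, so $q^{(k)}(\pi,X)=q^{(k)}(\eta,X)$ holds exactly when $\pi(X^{(k)})=\eta(X^{(k)})$. Both excess risks are therefore nonnegative, and each vanishes exactly when $\pi=\eta$ almost everywhere.

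It remains to check that both excess risks have infimum zero over the class. This is clear if the class contains $\eta$. Otherwise, use the softmax outputs $\pi=(1-\varepsilon)\eta+\varepsilon/C$. Since \eqref{eq:q} is linear in $\pi$, each divergence above is at most $-\log(1-\varepsilon)$ or $2\varepsilon^2$, according to the loss. Let $\varepsilon\to0$. \hfill$\Box$

\medskip
To see that some condition on the class is needed, take a single input, $K=2$, $\eta=(\frac12,\frac14,\frac14)$, and mean squared error. Let the class consist of $\eta+t(0,1,-1)$ and $\eta+t(1,-1,0)$ with $t=\frac18$. Both minimize $R$, with excess risk $2t^2$. Their excess $R_{cc}$ risks are $5t^2/8$ and $t^2/2$, so only the second minimizes $R_{cc}$.

\subsection{Proof of Theorem~\ref{th:cc}}\label{app:cc}

By Appendix~\ref{app:rc}, it suffices to verify \eqref{eq:lip} for $g_{cc}$. The derivative of the softmax in direction $h$ has coordinates $s_y(h_y-\bar h)$, where $\bar h=\sum_ys_yh_y$. By Cauchy--Schwarz, its $\ell_1$ norm is at most
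\[
\Bigl(\sum_ys_y(h_y-\bar h)^2\Bigr)^{1/2}\le\Bigl(\sum_ys_yh_y^2\Bigr)^{1/2}\le\|h\|.
\]
Also, $\sum_TP(T\backslash y\mid X\backslash X^{(k)})=1$ for each $y$. Hence, for $\pi=s\circ f$ and $\pi'=s\circ f'$,
\[
\|q^{(k)}(\pi,X)-q^{(k)}(\pi',X)\|_1\le\|\pi(X^{(k)})-\pi'(X^{(k)})\|_1\le\|f(X^{(k)})-f'(X^{(k)})\|.
\]
Applying the hypotheses on $\mathcal L$ and averaging over $k$ gives \eqref{eq:lip}. \hfill$\Box$

\end{document}
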